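# A NECESSARY AND SUFFICIENT FORM OF THE MINIMUM DISCRIMINATION INFORMATION THEOREM

Claude

*Autonomous unpublished manuscript*

Abstract: Rüschendorf gave a sufficient and a weaker necessary condition for a φ-projection under linear constraints. We replace them by a single necessary and sufficient condition, assuming a doubling condition on φ and a countability condition on the constraints. The multiplier is obtained from the constraint functions by iterated dominated limits. We need no constraint qualification, no smoothness of φ and no integrability of the constraints w.r.t. the reference measure. On standard Borel spaces, measures with singular parts are included. The doubling condition is necessary, and the countability condition cannot be omitted. One limit suffices for constraints in the Orlicz heart, but in general no countable ordinal bounds the number of limits.

AMS subject classification: 62B10, 49N15, 03E15.
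Key words and phrases: Minimum discrimination information, φ-divergences, infinitely many linear constraints, dual attainment.

## 1. Introduction

Let $R$ and $Q$ be probability measures on a measurable space $(X,\mathcal A)$, and let $F$ be a vector space of real $Q$-integrable functions with $1\in F$. We consider the sets of probability measures

$$(1)\qquad M=\Big\{P;\ F\subset L^1(P),\ \int f\,dP=\int f\,dQ\text{ for }f\in F\Big\},\qquad M(R)=\{P\in M;\ P\ll R\}.$$

The Lebesgue decomposition of $P$ is written $P=pR+P^s$, and $[R]$ means $R$-almost everywhere.

By Kullback's theorem [12], $P^*\in M(R)$ minimizes the Kullback–Leibler distance $I(P|R)$ on $M$ if $\log p^*\in F$. Csiszár [3] showed that for a minimizer at finite distance, $\log p^*$ lies in the closure $L^1(F,P^*)$ of $F$ in $L^1(P^*)$. Rüschendorf [15, Theorem 5] extended both statements to strictly convex differentiable $\varphi$. For $P^*\in M(R)$ with $\varphi(p^*)\in L^1(R)$ and $\varphi'(p^*)\in L^1(P^*)$, his result reads

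$$(2)\qquad \varphi'(p^*)\in F\ \Longrightarrow\ P^*\text{ minimizes }\int\varphi(p)\,dR\text{ on }M(R)\ \Longrightarrow\ \varphi'(p^*)\in L^1(F,P^*).$$

The second implication tacitly needs a growth condition on $\varphi$ (see Remark 3). Neither implication can be reversed. The difficulty of admitting measures with a singular part is pointed out in [15, Remark 3].

Later work has narrowed this gap under further hypotheses. Finitely many constraints are treated by Borwein and Lewis [1], by Broniatowski and Keziou [2] and, without any constraint qualification, by Csiszár and Matúš [5]. For singular parts under moment constraints on compact spaces see [4], [17], and for two prescribed marginals see [16]. The closest general results known to us are those of Léonard [14, Theorems 2.20, 2.25]. He characterizes the minimizer when $F$ lies in the Orlicz heart belonging to $\varphi$ and an intrinsic core qualification holds. When $F$ lies only in the Orlicz space, he passes to an extended problem over linear forms which need not be measures.

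In this paper we characterize the minimizers of the original problem without such hypotheses. Let $\varphi:(0,\infty)\to\mathbb R$ be convex. After subtracting an affine function we may assume $\varphi\ge0=\varphi(1)$. Put $\varphi(0)=\lim_{u\downarrow0}\varphi(u)$ and $b=\lim_{u\to\infty}\varphi(u)/u$. With $0\cdot(\pm\infty)=0$, the $\varphi$-divergence is

$$(3)\qquad J(P)=\int\varphi(p)\,dR+b\,P^s(X).$$

A *projection* is a minimizer of $J$ on $M'$, where we distinguish two cases:

(D) $M'=M(R)$ and $b$ is arbitrary.

(S) $M'=M$ and $b<\infty$.

For $b=\infty$, minimization on $M$ is case (D). We always suppose that $m=\inf_{M'}J<\infty$. **Unless marked otherwise, relations between functions hold $[R]$ in case (D) and everywhere in case (S).** We shall use two assumptions.

A1) There is a constant $C$ with $\varphi(2u)+\varphi(u/2)\le C(1+u+\varphi(u))$ for all $u>0$.

A2) There are $f_1,f_2,\ldots\in F$ with the following property, where $w_j=1+|f_1|+\dots+|f_j|$.

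- In case (D), $M(R)$ is unchanged if $F$ is replaced by $\{f\in F;\ |f|\le Cw_j\text{ for some }C,j\}$.
- In case (S), $X$ is standard Borel and $M$ is unchanged if $F$ is replaced by the span of $1,f_1,f_2,\ldots$

A1) holds for all power divergences, including both Kullback–Leibler distances and the Hellinger distance, and for $|u-1|^\alpha$, $\alpha\ge1$. On a standard Borel space A2) covers countably many moments, marginals and martingale constraints. In case (D) it holds on any measurable space if $F$ is countably generated or consists of bounded functions.

For $t\in[-\infty,\infty)$ let $\psi(t)=\sup_{u\ge0}(tu-\varphi(u))$. Let $W$ be the convex cone of all functions

$$|f^{(1)}|+\dots+|f^{(r)}|+\kappa,\qquad f^{(i)}\in F.$$

Here $\kappa=0$ if $b<\infty$. If $b=\infty$, then $\kappa\ge0$ is any real measurable function with $\int\psi(\varepsilon\kappa)\,dR<\infty$ for some $\varepsilon>0$. For measurable functions with values in $[-\infty,\infty)$, we call $h$ a *dominated limit* of $(h_n)$ if

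$$(4)\qquad h_n\to h\ [R],\qquad \limsup h_n\le h,\qquad h_n\le w\text{ and }h\le w\text{ for some }w\in W.$$

Put $H_0=\{f\in F;\ \int f\,dQ=0\}$. For a countable ordinal $\alpha>0$ let $H_\alpha$ consist of the dominated limits of sequences in $\bigcup_{\gamma<\alpha}H_\gamma$, and let

$$(5)\qquad H=\bigcup_{\alpha<\omega_1}H_\alpha .$$

The construction uses only pointwise operations on functions and makes no reference to the elements of $M$ other than $Q$.

Our main result, Theorem 5, shows that under A1) and A2) the class $H$ contains exactly the multipliers needed, and that the dual problem over $H$ is solvable and has no gap. For example, under A2) a measure $P^*\in M$ with $I(P^*|R)<\infty$ is the $I$-projection if and only if

$$(6)\qquad \log p^*-I(P^*|R)\in H .$$

Theorem 7 locates the integrability threshold at which one limit ceases to suffice, and Theorem 8 shows that neither assumption can be dropped.

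Iterated sequential closures go back to Banach and Mazurkiewicz; see Humphreys and Simpson [9], who relate them to well-founded trees. The functions whose integrals have one sign on $M$ were described as an abstract weak closure by Larsson, Ramdas and Ruf [13]. The role of A1) resembles that of the asymptotic elasticity condition of Kramkov and Schachermayer [11]. Further borrowed tools are credited where they occur.

## 2. Dominated limits and concave functionals

The function $\psi$ is nondecreasing, convex and lower semicontinuous, with $\psi(0)=0$ and $\psi(t)\ge t$. It is finite on $(-\infty,b)$ and infinite on $(b,\infty)$. Put $\partial\varphi(u)=[\varphi'_-(u),\varphi'_+(u)]$, where $\varphi'_-(0)=-\infty$. If $\varphi(u)<\infty$, Young's inequality $tu\le\psi(t)+\varphi(u)$ holds. If moreover $tu$ is finite, equality holds iff $t\in\partial\varphi(u)$. By iteration and convexity, A1) gives

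$$(7)\qquad \varphi(\lambda u)\le C_\lambda(1+u+\varphi(u))\qquad\text{for every }\lambda>0.$$

**Lemma 1.** a) The sets $H_\alpha$ increase with $\alpha$, and $H$ is closed under sums, positive multiples and dominated limits.

b) Let $P\in M'$ satisfy $W\subset L^1(P)$, as is the case if $J(P)<\infty$. Then every $h\in H$ is $P$-integrable and $\int h\,dP\ge0$.

*Proof.* a) Constant sequences give monotonicity. Sums and positive multiples preserve (4), so induction applies. Any countably many elements of $H$ lie in one $H_\alpha$.

b) The inequality $\varepsilon\kappa p\le\psi(\varepsilon\kappa)+\varphi(p)$ shows that $W\subset L^1(P)$ if $J(P)<\infty$. The assertion holds on $H_0$ and passes to dominated limits by Fatou's lemma. □

By *forward combinations* of a sequence we mean a new sequence whose $n$-th term is a convex combination of terms of index $\ge n$. Part a) of the next lemma is from Delbaen and Schachermayer [8, Lemma A1.1], and part b) is a form of a theorem of Delbaen and Owari [7]. We include the short proofs.

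**Lemma 2.** a) Every sequence of measurable functions $g_n:X\to[-\infty,0]$ has forward combinations which converge $[R]$ in $[-\infty,0]$.

b) Assume A1) and $b=\infty$. If $\kappa_n\ge0$ and $\int\psi(\kappa_n)\,dR\le A<\infty$, then some forward combinations of $(\kappa_n)$ are bounded $[R]$ by one element of $W$.

*Proof.* a) The numbers $\gamma_n=\inf\{\int e^g dR;\ g\in\operatorname{conv}(g_n,g_{n+1},\ldots)\}$ increase and are bounded. Choose $\tilde g_n$ within $1/n$ of the infimum. For $r\ge n$,

$$\int(e^{\tilde g_n/2}-e^{\tilde g_r/2})^2dR\le\gamma_r-\gamma_n+2/n .$$

Hence a subsequence of $(\tilde g_n)$ converges $[R]$.

b) By a) and Fatou's lemma we may assume that $\kappa_n\to\kappa\ [R]$ with $\psi(\kappa)\in L^1(R)$. Put $y_n=(\kappa_n-\kappa)^+$ and fix $\lambda\ge1$. By (7) and $b=\infty$, there is an integer $N\ge2$ with $\varphi(\lambda u)\le N\lambda(1+\varphi(u))$ for $u\ge1$. For $t\ge0$ the supremum defining $\psi(t)$ may be restricted to $u\ge1$, so

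$$\psi(t/N)\le\frac{\psi(t)}{N\lambda}+\min\{1,\psi(t/N)\}.$$

Thus $\limsup_n\int\psi(y_n/N)\,dR\le A/(N\lambda)$. Also $\int\psi(y_i\wedge y_n)\,dR\to0$ for fixed $i$, by dominated convergence.

The mean $\bar y$ of $y_{n_1},\dots,y_{n_N}$ is at most $1/N$ times their maximum plus the second largest of them. Therefore

$$\psi(\bar y/2)\le\sum_i\psi(y_{n_i}/N)+\sum_{i<j}\psi(y_{n_i}\wedge y_{n_j}).$$

Choosing the indices successively large, we get $\int\psi(\bar y/2)\,dR\le(A+1)/\lambda$. Do this for $\lambda=2^r$ with indices $\ge r$, and let $y$ be the supremum of the resulting means. Then $\psi(y/2)\in L^1(R)$, and the corresponding means of the $\kappa_n$ are at most $\kappa+y$, which agrees $[R]$ with an element of $W$. □

Let $k$ be a real measurable function with $|k|\le w$ for some $w\in W$. A pair $(g,c)$, $c\in\mathbb R$, is *admissible for $k$* if

$$g\le b,\qquad g+k-c\in H,\qquad \psi(g)^+\in L^1(R).$$

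Its *value* is $c-\int\psi(g)\,dR$. Let $P\in M'$ with $J(P)<\infty$. Then $g\in L^1(P)$ by Lemma 1, so $\psi(g)\in L^1(R)$ by Young's inequality, and

$$(8)\qquad\begin{aligned}&J(P)+\int k\,dP-\Big(c-\int\psi(g)\,dR\Big)\\&\quad=\int\big(\varphi(p)+\psi(g)-gp\big)\,dR+\int(b-g)\,dP^s+\int(g+k-c)\,dP .\end{aligned}$$

All three terms on the right are nonnegative.

**Lemma 3.** Assume A1). Let $k_n\to k$ with $|k_n|\le w\in W$, and let $(g_n,c_n)$ be admissible for $k_n$, with values tending to $v\in\mathbb R$. Then some pair $(g,c)$ of value $\ge v$ is admissible for $k$. It can be chosen so that $g+k-c$ is a dominated limit of forward combinations of $(g_n+k_n-c_n)$.

*Proof.* Fix $P\in M'$ with $J(P)<\infty$. By (7), $\varphi(\lambda p)\in L^1(R)$ for all $\lambda>0$. By (8), the integrals $\int(\psi(g_n)-g_np)\,dR$ are bounded. Young's inequality at $3p/2$ and at $p/2$ gives

$$\tfrac12|g_n|p\le\psi(g_n)-g_np+\varphi(3p/2)+\varphi(p/2).$$

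Hence $B=\sup_n\int|g_n|p\,dR<\infty$. As $\psi(g_n)\ge g_np-\varphi(p)$, the sequence $\psi(g_n)$ is bounded in $L^1(R)$. So $(c_n)$ is bounded, and we may assume $c_n\to c$.

Forward combinations of the triples $(g_n,c_n,k_n)$ preserve admissibility, the limits $c$ and $k$, the bounds on $\int|g_n|p\,dR$ and $\int\psi(g_n^+)\,dR$, and the fact that the lower limit of the values is $\ge v$. We may thus assume $g_n\le\kappa\in W$: for $b<\infty$ take $\kappa=b$, and for $b=\infty$ apply Lemma 2 b) to $g_n^+$. By Lemma 2 a) we may also assume that $(g_n)$ converges $[R]$.

Put $g=\limsup g_n$. Then $g\le b$, the function $g+k-c$ is a dominated limit of $(g_n+k_n-c_n)$, and $\psi(g)^+\in L^1(R)$ by Fatou's lemma. So $(g,c)$ is admissible for $k$. For $\varepsilon>0$ the functions $\psi(g_n)+\varepsilon|g_n|p+\varphi(\varepsilon p)$ are nonnegative, whence

$$\int\psi(g)\,dR\le\liminf\int\psi(g_n)\,dR+\varepsilon B .$$

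Letting $\varepsilon\downarrow0$ shows that the value is at least $v$. □

The next result produces countably additive measures. It is a version, for unbounded functions, of the representation of concave functionals with the Fatou property. For bounded continuous functions on a Polish space that representation is due to Delbaen [6].

**Proposition 4.** Let $1\le w_1\le w_2\le\dots$ be real measurable functions, and let $L$ be the space of real measurable $k$ with $|k|\le Cw_j$ for some $C,j$. Let $V:L\to[-\infty,\infty)$ be concave and nondecreasing, with $V(0)$ finite and $V(k+c)=V(k)+c$ for $c\in\mathbb R$. Suppose that

$$(9)\qquad V(k)\ge\limsup V(k_n)\quad\text{whenever }k_n\to k\text{ and }|k_n|\le w\in L .$$

In case (D) let $E=L$. In case (S) let $X$ be standard Borel and let $E\subset L$ be a countably generated subspace. Then for every $\varepsilon>0$ there is a probability measure $P$, with $P\ll R$ in case (D), such that $L\subset L^1(P)$ and

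$$(10)\qquad V(k)\le V(0)+\varepsilon+\int k\,dP\qquad\text{for all }k\in E .$$

*Proof.* 1) In case (D) put $C_{j,n}=\{t;\ 0\le t\le1,\ \int t\,dR\le2^{-n}\}$.

In case (S) choose a Polish topology generating $\mathcal A$ in which all $w_j$ and all elements of $E$ are continuous [10, 13.11]. Fix a complete metric and a dense sequence. Let $B_{j,n}$ be the union of the closed balls of radius $1/j$ around the first $n$ points, and put $C_{j,n}=\{1-1_{B_{j,n}}\}$.

In both cases let

$$G_j(n)=\{2^j((w_j-n)^++t);\ t\in C_{j,n}\}.$$

These are convex sets of nonnegative functions, bounded by $2^{j+1}w_j$ and closed under limits. For fixed $j$, any sequence $y_n\in G_j(n)$ tends to $0$.

We choose $n_1,n_2,\ldots$ such that the sets $Z_0=\{0\}$, $Z_j=Z_{j-1}+G_j(n_j)$ satisfy $\sup_{Z_j}V<V(0)+\varepsilon$. Suppose this were impossible at step $j$. Then there would be $z_n\in Z_{j-1}$ and $y_n\in G_j(n)$ with $V(z_n+y_n)\ge V(0)+\varepsilon-1/n$. Some forward combinations of $(z_n)$ converge to an element $z\in Z_{j-1}$. Indeed, in case (S) the sequence is constant, and in case (D) we apply Lemma 2 a) to its $j-1$ summands in turn. Concavity and (9) give $V(z)\ge V(0)+\varepsilon$, a contradiction.

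2) The functionals $U_j(k)=\sup_{z\in Z_j}V(k+z)$ are concave and increase with $j$. Let $U$ be their limit. If $|k|\le2^jw_j$, then $U_j(\pm k)\ge V(0)-2^jn_j$. Since $U_i(k)+U_i(-k)\le2V(0)+2\varepsilon$ for $i\ge j$, the concave functional $U$ is finite on $L$.

By the Hahn–Banach theorem there is a linear form $\ell$ on $L$ with $U(k)\le U(0)+\ell(k)$. It is positive because $U$ is nondecreasing, and $\ell(1)=1$ because $U(c)=U(0)+c$. Furthermore $V(k)\le V(0)+\varepsilon+\ell(k)$. For $y\in G_j(n_j)$ we have $U(-y)\ge V(0)$, so $\ell(y)\le\varepsilon$. Thus

$$(11)\qquad \ell((w_j-n_j)^+)\le\varepsilon2^{-j},\qquad \ell(t)\le\varepsilon2^{-j}\quad\text{for }t\in C_{j,n_j}.$$

3) In case (D), (11) shows that $P(A)=\ell(1_A)$ is a probability measure with $P\ll R$. It represents $\ell$ on the bounded measurable functions.

In case (S) the sets $K_i=\bigcap_{j\ge i}B_{j,n_j}$ are compact. Every open set $O\supset K_i$ contains a finite intersection $\bigcap_{j=i}^rB_{j,n_j}$. Otherwise, points chosen from these intersections outside $O$ would form a totally bounded sequence with a cluster point in $K_i\setminus O$. So $\ell(1_{X\setminus O})\le\varepsilon2^{1-i}$ by (11). If bounded continuous functions $u_n$ decrease to $0$ and $\delta>0$, then $K_i\subset\{u_n<\delta\}$ for large $n$. It follows that $\ell(u_n)\to0$. By the Daniell–Stone theorem, a probability measure $P$ represents $\ell$ on the bounded continuous functions.

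Finally, let $|k|\le Cw_j$ for all large $j$, and let $k^{(r)}$ be the truncation of $k$ at $\pm r$. For $r\ge Cn_j$ we have $|k-k^{(r)}|\le C(w_j-n_j)^+$. Hence $\ell(k^{(r)})\to\ell(k)$ by (11). Taking $k=w_j$ shows that $L\subset L^1(P)$. Taking $k\in E$ then gives $\ell(k)=\int k\,dP$. □

## 3. Projections w.r.t. φ-divergences

### 3.1 The characterization

Let $P^*\in M'$ with $J(P^*)<\infty$. We call $g\in L^1(P^*)$ a *multiplier* for $P^*$ if

$$(12)\qquad g-\int g\,dP^*\in H,\qquad g\in\partial\varphi(p^*)\ [R],\qquad g\le b,\qquad g=b\ [P^{*s}].$$

It is *of order $\alpha$* if $H$ can be replaced by $H_\alpha$. In case (D) the last two conditions hold automatically.

**Theorem 5.** Assume A1) and A2).

a) The following maximum exists and equals $m$:

$$(13)\qquad \max\Big\{c-\int\psi(g)\,dR;\ c\in\mathbb R,\ g-c\in H,\ g\le b\Big\}.$$

b) A measure $P^*\in M'$ with $J(P^*)<\infty$ is a projection if and only if it has a multiplier. One multiplier serves for all projections.

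The "if" part of b) needs neither A1) nor A2).

*Proof.* a) Define $L$ by means of the functions $w_j$ of A2). For $k\in L$ let $V(k)$ be the supremum of the values of the pairs admissible for $k$. By (8), $V<\infty$ and $V(0)\le m$, while the pair $(0,0)$ gives $V(0)\ge0$.

The functional $V$ is concave by Lemma 1 a) and the convexity of $\psi$. If $k\le k'$ and $(g,c)$ is admissible for $k$, then $(g+k-k',c)$ is admissible for $k'$ and has no smaller value. So $V$ is nondecreasing. Since $H+H_0=H$,

$$(14)\qquad V(k+f)=V(k)+\int f\,dQ\qquad\text{for }f\in F\cap L .$$

Lemma 3 gives (9) and shows that the supremum $V(0)$ is attained. It remains to prove $m\le V(0)$.

Let $t_1=0,t_2,t_3,\ldots$ enumerate $0$ and the rationals below $b$. Let $\mathcal G$ be the set of simple functions with these values. In case (S) we require their level sets to lie in a fixed countable algebra generating $\mathcal A$. For every probability measure $P$,

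$$(15)\qquad J(P)=\sup_{g\in\mathcal G}\Big(\int g\,dP-\int\psi(g)\,dR\Big).$$

Here "$\ge$" is Young's inequality. For the converse, convex duality gives $0\le\max_{i\le n}(t_ip-\psi(t_i))\uparrow\varphi(p)$. Let $g$ equal $\max_{i\le n}t_i$ on an $R$-null set carrying $P^s$, and a maximizing $t_i$ elsewhere, and let $n\to\infty$. In case (S), approximate the level sets of $g$ from the algebra in $(P+R)$-measure.

Apply Proposition 4, in case (S) with $E$ spanned by $\mathcal G$ and $1,f_1,f_2,\ldots$ Let $f\in F\cap E$. Inserting all real multiples of $f$ in (10) and using (14), we get $\int f\,dP=\int f\,dQ$. So $P\in M'$ by A2). For $g\in\mathcal G$ the pair $(g,0)$ is admissible for $-g$, and therefore

$$-\int\psi(g)\,dR\le V(-g)\le V(0)+\varepsilon-\int g\,dP .$$

By (15), $m\le J(P)\le V(0)+\varepsilon$. As $\varepsilon$ is arbitrary, a) follows.

b) Let $g$ be a multiplier and $c=\int g\,dP^*$. Then $\psi(g)=gp^*-\varphi(p^*)\in L^1(R)$, so $(g,c)$ is admissible for $k=0$. The right side of (8) vanishes for $P^*$ and is nonnegative for every $P\in M'$ with $J(P)<\infty$. Hence $J(P^*)\le J(P)$.

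Conversely, let $(g,c)$ attain (13). For any projection $P^*$ the left side of (8), with $k=0$, is zero. So its three terms on the right vanish, which is (12). □

**Corollary 6.** Assume A1), A2) and case (D), and let $\varphi$ be differentiable. Let $P^*\in M(R)$ with $J(P^*)<\infty$, and suppose that $p^*>0\ [R]$ or $\varphi'(0):=\varphi'_+(0)=-\infty$. Then $P^*$ is a projection iff

$$\varphi'(p^*)\in L^1(P^*)\quad\text{and}\quad\varphi'(p^*)-\int\varphi'(p^*)\,dP^*\in H .$$

*Proof.* Under these hypotheses $\partial\varphi(p^*)=\{\varphi'(p^*)\}\ [R]$. □

For $\varphi(u)=u\log u-u+1$ this is (6).

**Remark 1.** Under A1) and A2), both implications in (2) are contained in Theorem 5. The first concerns multipliers of order $0$. For the second, note that every multiplier $g$ lies in $L^1(F,P^*)$, even without A1) and A2). Indeed, let $|v|\le1$ and $\int fv\,dP^*=0$ for all $f\in F$. Lemma 1 b), applied to $(1\pm v)P^*$, gives $\int gv\,dP^*=0$. The Hahn–Banach theorem then applies as in [3], [15].

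### 3.2 The number of limits

We now show that the transfinite construction (5) cannot be shortened in general. For constraints with a given integrable envelope there is a dichotomy: either one limit suffices, or no countable ordinal does. The dual equality underlying part a) is known (cf. [14, Theorem 2.20]).

**Theorem 7.** Assume A1).

a) If $\psi(|f|)\in L^1(R)$ for all $f\in F$, then every projection has a multiplier of order $1$. This applies if every $|f|$ is bounded by a multiple of a function $\rho$ with $\int\psi(\lambda\rho)\,dR<\infty$ for all $\lambda>0$.

b) Let $X$ be standard Borel, $R$ atomless, and $\varphi$ not affine on $[\frac12,\frac32]$. Let $1\le\rho\in L^1(R)$ be real valued, with $\int\psi(\lambda\rho)\,dR=\infty$ for some $\lambda>0$. Then there are a probability measure $Q=qR$ with $q\in\{\frac12,\frac32\}$ and functions $f_1,f_2,\ldots$, each bounded in modulus by a multiple of $\rho$, with the following properties. Here $F_N$ is the span of $1$ and $\{f_n;\ n\in N\}$, and either case (D) or (S) may be considered.

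(i) For every $\alpha<\omega_1$ there is $N\subset\mathbb N$ such that $Q$ is the projection for $F_N$, but has no multiplier of order $\alpha$.

(ii) The set of all $N$ for which $Q$ is a projection is not an analytic subset of $2^{\mathbb N}$.

*Proof.* a) Here $b=\infty$. Let $L$ be the space of real measurable functions dominated in modulus by a finite sum of functions $|f|$, $f\in F$. Then $\psi(k)\in L^1(R)$ for $k\in L$. The functional

$$V_0(k)=\sup_{f\in F}\Big(\int f\,dQ-\int\psi(f-k)\,dR\Big)$$

is concave and nondecreasing on $L$, is finite by (8), and satisfies (14). Choose a linear form $\ell$ with $V_0\le V_0(0)+\ell$. It is positive, agrees with $Q$ on $F$, and satisfies

$$\ell(g)\le V_0(0)+\int\psi(g)\,dR\qquad\text{for }g\in L .$$

If $g_n\downarrow0\ [R]$, this gives $\lambda\lim\ell(g_n)\le V_0(0)$ for all $\lambda>0$, so $\ell(g_n)\to0$. Hence $\ell$ is the integral w.r.t. some $P\in M(R)$, and $J(P)\le V_0(0)$ by (15). Thus $V_0(0)=m$. Lemma 3, applied to a maximizing sequence in $F$, gives a pair of value $m$ with $g-c\in H_1$. By (8), $g$ is a multiplier for every projection.

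b) 1) *Construction.* Replacing $\rho$ by a multiple, we assume $\int\psi(\rho)\,dR=\infty$. There are infinitely many disjoint sets $A$ with $\int_A\psi(\rho)\,dR>1$: split $\{\psi(\rho)=\infty\}$ if it has positive measure, and use level sets of $\psi(\rho)$ otherwise.

Let $\Sigma$ be the set of finite sequences of positive integers. We write $|s|$ for the length of $s\in\Sigma$ and $sj$ for its extension by $j$. As $\rho\in L^1(R)$, we can select from the above sets a family $(A_s)_{s\in\Sigma}$ such that the functions $d_s=2^{|s|}\rho1_{A_s}$ satisfy

$$(16)\qquad \sum_s\int d_s\,dR<\tfrac12 .$$

Choose a set $A_o$ disjoint from all $A_s$ with $R(A_o)=\frac12$, and let $A_*$ be the rest of $X$. Put $q=\frac32$ on $A_o$ and $q=\frac12$ elsewhere.

The function $\Phi(u)=\varphi(u\vee1)$ is convex with $\Phi(0)=0$, and $\psi(t)=\sup_{u\ge0}(tu-\Phi(u))$ for $t\ge0$. By monotone convergence there is a simple function $u_s\ge0$, vanishing off $A_s$, with $\int(\rho u_s-\Phi(u_s))\,dR\ge1$. Then $v_s=2^{-|s|}u_s/\int\rho u_s\,dR$ satisfies

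$$(17)\qquad \int d_sv_s\,dR=1,\qquad\int v_s\,dR\le2^{-|s|},\qquad\int\Phi(v_s)\,dR\le2^{-|s|}.$$

Put $v_o=2\cdot1_{A_o}$. For $a\in\Sigma\cup\{o\}$ let $\nu_a$ be $v_aR$ normalized to mass one.

A tree is a subset of $\Sigma$ closed under initial segments. For a tree $T$ let $F_T$ be spanned by the following functions, where $B$ runs through a countable generating algebra:

$$1,\qquad 1_{A_*\cap B},\qquad 1_{A_a\cap B}-\nu_a(B)1_{A_a},\qquad d_s-\sum_jd_{sj}\ \ (s\in\Sigma),\qquad d_s\ \ (s\notin T).$$

Enumerate all these functions, including every $d_s$, as $f_1,f_2,\ldots$ Then $F_T=F_{N(T)}$, where $N(T)$ depends continuously on $T\in2^\Sigma$.

A finite signed measure $\sigma$ which integrates and annihilates $F_T$ has the form $\sum_s\mu(s)v_sR-\theta v_oR$. Here $\theta$ is determined by $\sigma(X)=0$, and

$$(18)\qquad \mu(s)=\int d_s\,d\sigma,\qquad\mu(s)=\sum_j\mu(sj),\qquad\mu=0\text{ off }T .$$

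2) *$Q$ is a projection for $F_T$ iff $T$ is well-founded*, that is, has no infinite branch.

If $\mu(s)\ne0$ in (18), then $\mu(sj)\ne0$ for some $j$, and repeating this produces an infinite branch of $T$. So $M=\{Q\}$ if $T$ is well-founded.

Conversely, let $s_0,s_1,\ldots$ be a branch, with $|s_n|=n$. Put $v=\sum_nv_{s_n}$ and $\theta=\int v\,dR\in(0,2]$. For small $t>0$,

$$(19)\qquad P_t=Q+t(v-\theta v_o)R$$

belongs to $M(R)$. By (17), $\varphi(\frac12+\frac v2)\le\varphi(\frac12)+\Phi(v)$ is integrable. Monotone convergence of the difference quotients now gives

$$\lim_{t\downarrow0}\frac{J(P_t)-J(Q)}t=\theta\big(\varphi'_+(\tfrac12)-\varphi'_-(\tfrac32)\big)<0 .$$

This proves the claim. The well-founded trees form a complete coanalytic, hence non-analytic, set [10, 27.1]. This yields (ii).

3) A multiplier of order $\alpha$ in case (S) is also one in case (D), so it suffices to prove (i) in case (D). Let $Y$ be the Polish space of $R$-classes of $[-\infty,\infty)$-valued measurable functions, with convergence in probability. The relations $h\le h'\ [R]$ and $h_n\to h\ [R]$ are Borel, and so is the condition on $\kappa$ in the definition of $W$.

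Since $F_T$ is spanned by members of a fixed countable family, the sets $\{(T,h);\ h\in H_0\}$ and $\{(T,w);\ w\in W\}$, formed with $F=F_T$, are analytic. Analytic sets are closed under countable unions, countable intersections and projections. By induction, $\{(T,h);\ h\in H_\alpha\}$ is analytic for each $\alpha<\omega_1$.

Consequently the trees for which $Q$ has a multiplier of order $\alpha$ form an analytic set. By Theorem 5 and 2), all of them are well-founded. This set therefore omits some well-founded tree, which proves (i). □

**Remark 2.** a) The hypothesis on $\rho$ in b) holds for $\rho=1$ whenever $b<\infty$. For the Kullback–Leibler distance it holds when $\rho$ has some, but not all, exponential moments.

b) By (ii), no criterion of the form "there is a sequence in $F_N$ whose coefficients satisfy, jointly with $N$, a given Borel condition" can be necessary and sufficient.

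c) Every $F_T$ is dense in $L^1(Q)$. Indeed, if $\sigma$ in (18) has a bounded $Q$-density, then $|\mu(s)|\le C\sum_{|t|=n}\int d_t\,dR$ for $n\ge|s|$, and this tends to $0$ by (16). So the necessary condition in (2) holds for all trees, including those for which $Q$ is not a projection.

### 3.3 The assumptions

**Theorem 8.** a) If $\varphi$ violates A1), there is a problem on a countable space, with $F$ spanned by countably many bounded functions, whose projection has no multiplier.

b) If $\varphi$ satisfies A1) and is not affine on $[\frac12,\frac32]$, there is a problem on $[0,1]$, with uncountably many constraints, whose projection has no multiplier.

*Proof.* a) Put $\Theta(u)=1+u+\varphi(u)$ and $\lambda_n=1+1/n$. For each $n$ the ratio $(\varphi(\lambda_nu)+\varphi(u/\lambda_n))/\Theta(u)$ is unbounded, since otherwise iteration would give A1). Choose a point $u_n$ of differentiability at which it exceeds $2^n$. Choose also $0<y_0<1<y_1$ with $\varphi'_+(y_0)<\varphi'_-(y_1)$.

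Let $X=\{o_0,o_1\}\cup(\mathbb N\times\{\pm1\})$ and

$$R\{(n,\pm1)\}=\delta2^{-n}/\Theta(u_n),\qquad q(n,\pm1)=u_n,\qquad q(o_i)=y_i .$$

For small $\delta>0$ there are positive masses $R\{o_i\}$ which make $R$ and $Q=qR$ probability measures. Clearly $J(Q)<\infty$.

With $\gamma=\min_iQ\{o_i\}$ put $v(n,\pm1)=\pm1$ and $v(o_i)=(-1)^i\gamma/Q\{o_i\}$. Let $F$ be spanned by $1$ and the finitely supported $f$ with $\int fv\,dQ=0$. Then $M=\{(1+tv)Q;\ |t|\le1\}$. For $t\ne0$ and $n\ge1/|t|$, convexity gives

$$\varphi((1+t)u_n)+\varphi((1-t)u_n)\ge2^{n-1}\Theta(u_n).$$

So $J((1+tv)Q)=\infty$, and $Q$ is the projection. A multiplier $g$ would satisfy $\int gv\,dQ=0$ by Remark 1. But $g\in\partial\varphi(q)$ gives $\int gv\,dQ=\gamma(g(o_0)-g(o_1))<0$.

b) Let $R$ be Lebesgue measure. Since $\psi(t)/t\to\infty$, there is a function $\rho$ as in Theorem 7 b), and we use that construction with $T=\Sigma$. For each nonempty finitely branching tree $K$, adjoin to $F_\Sigma$ the function $e_K=d_\emptyset-\sum d_s$, the sum being over the minimal sequences $s\notin K$. It is $Q$-integrable by (16).

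Let $P\in M$ and $\sigma=P-Q$. By (18), $\mu(s)\ge-\sum_{|t|=n}\int d_t\,dQ$ for $n\ge|s|$, so $\mu\ge0$. Hence $\mu$ defines a finite Borel measure on $\mathbb N^{\mathbb N}$. The constraint $e_K$ says that the set $[K]$ of branches of $K$ is a null set. The sets $[K]$ are exactly the compact sets, so $\mu=0$ and $M=\{Q\}$.

By induction on $\alpha$, each element of $H$ involves only countably many elements of $F$. A multiplier for $Q$ would therefore also be one for the space spanned by $F_\Sigma$ and countably many $e_{K_i}$. Then $Q$ would be a projection for this space. But $\mathbb N^{\mathbb N}$ is not $\sigma$-compact, so some branch lies outside all $[K_i]$. The measures (19) for this branch satisfy the smaller set of constraints and have $J(P_t)<J(Q)$ for small $t$, a contradiction. □

**Remark 3.** For $\varphi(u)=e^{u-1}-u$ the example in a) also works with $u_n=n$ and $R\{(n,\pm1)\}=\delta n^{-3}e^{-n}$. Then $\varphi'(q)$ lies in $L^1(Q)$ but not in $L^1(F,Q)$. So the second implication in (2) fails without a growth condition.

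## 4. Remarks and examples

1) *Total variation.* Let $\varphi(u)=|u-1|$ and assume A2) in case (S). Then $P^*\in M$ is closest to $R$ iff there is a $P^*$-integrable $g\le1$ with $g-\int g\,dP^*\in H$ and $g=1\ [P^{*s}]$ such that, $R$-almost everywhere,

$$g=1\text{ on }\{p^*>1\},\qquad g\ge-1\text{ on }\{p^*>0\},\qquad g\le-1\text{ on }\{p^*<1\}.$$

The sufficient condition of [15, Theorem 7] corresponds to a multiplier in $F$ with values $\pm1$.

2) *Given marginals.* Let $X=X_1\times\dots\times X_d$ be a product of standard Borel spaces, and let $F$ consist of the sums of bounded measurable functions of one coordinate. Then $M$ is the set of probability measures with the marginals $Q_i$ of $Q$, and A2) holds. Assume A1) and case (S). For arbitrary $R$, a measure $P^*\in M$ with $J(P^*)<\infty$ is a projection iff there are $Q_i$-integrable functions $a_i:X_i\to[0,\infty]$ with

$$(20)\qquad b-\sum_ia_i(x_i)\in\partial\varphi(p^*)\ [R],\qquad\sum_ia_i(x_i)=0\ [P^{*s}].$$

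For sufficiency, truncation of the $a_i$ shows that $b-\sum a_i$ is a multiplier of order $1$.

For necessity we first show by induction that each $h\in H$ dominates a function $c-\sum a_i$ with $a_i\ge0$ and $\sum\int a_i\,dQ_i\le c$. This is clear on $H_0$. We can always normalize $\inf a_i=0$, and then $0\le c\le\sup h$. Here $W$ consists of bounded functions. So along a sequence as in (4) the constants $c_n$ are bounded, and we may assume $c_n\to c$. By Lemma 2 a), applied with each $Q_i$ in turn, common forward combinations $\tilde a_{i,n}$ converge $[Q_i]$. The functions $a_i=\limsup\tilde a_{i,n}$ satisfy $c-\sum a_i\le h$, and Fatou's lemma gives the integral bound.

A multiplier $g$ thus dominates some $g'=c'-\sum a_i$ with $c'\le b$ and $\int g'dP^*\ge\int g\,dP^*$. Hence $g'=g\ [P^*]$, and $g'\le g\le\varphi'_+(0)\ [R]$ on $\{p^*=0\}$. Adding $b-c'$ to $a_1$ gives (20).

In particular $p^*=(\sum a_i)^{-1}$ for the reversed Kullback–Leibler distance $\varphi(u)=u-1-\log u$, and $p^*=(\sum a_i)^{-2}$ for the Hellinger distance $\varphi(u)=(\sqrt u-1)^2$. The non-closedness of sum spaces discussed in [15, Remark 2] is therefore no obstacle for these divergences.

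3) For $b=\infty$ there is no such representation by integrable sums. On $\mathbb N^2$ let $R$ give mass $1/(2n(n+1))$ to each of $(n,n)$ and $(n+1,n)$. Let $q=\frac32$ on the diagonal and $q=\frac12$ elsewhere. The marginals determine a measure on this support, so $M(R)=\{Q\}$. If $\varphi$ is not affine on $[\frac12,\frac32]$ and $g_1(x_1)+g_2(x_2)\in\partial\varphi(q)\ [R]$, then $g_1(n)-g_1(n+1)$ is bounded below by a positive constant. Hence $g_1\notin L^1(Q_1)$.

4) In [15] the functional $\int\varphi(p)\,dR$ is also minimized under constraints imposed on $pR$ alone. If $1\in F$ and the prescribed mass of $pR$ is $\theta>0$, this is case (D) for the density $p/\theta$ and the function $\varphi(\theta\,\cdot)$. On $M$ itself we have treated the divergence (3), and not the modification of [15] which ignores the singular part. Theorem 5 makes no claim that a projection exists; its part a) holds either way.
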